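# Compressed sensing with ℓ₀-norm at small regularization: ground states & a sharp barrier for low-degree and noise-stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an algorithm for ℓ₀-regularized compressed sensing misses the signal, it can still return another sparse vector that almost fits the measurements. We determine how good these spurious fits are, and how good a stable algorithm can make them. We take $M=\alpha N$ Gaussian measurements of a Gauss–Bernoulli signal, with $\alpha<1$ and with or without noise, and allow $M-\delta N$ non-zero entries. We let $N\to\infty$ and then $\delta\to0$, which corresponds to vanishing regularization. We first show that the best fit away from the signal has residual $\exp(-(2H(\alpha)+o(1))/\delta)$, where $H$ is the binary entropy. We then consider algorithms that are stable under a perturbation of the data of relative variance $N^{-c}$, for a small $c=c(\alpha,\delta)>0$. These include normalized polynomials of degree $o(N^c)$. If the output of such an algorithm stays away from the signal, its residual is at least $\exp(-(1+o(1))\log^2(1/\delta))$, and a greedy algorithm in the same class attains this value. The branching overlap gap method normally requires a Lipschitz or concentrated algorithm. We remove that requirement here with a pinning lemma that holds for arbitrary functions of Gaussian data.

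## I. Introduction

Compressed sensing asks for a sparse vector $x_o\in\mathbb R^N$ from $M<N$ linear measurements $y=Fx_o$. The most direct estimator minimizes $\|y-Fx\|^2+\lambda\|x\|_0$. Barbier, Lucibello, Saglietti, Krzakala and Zdeborová [1] studied this cost with the replica method and with approximate survey propagation (ASP). As $\lambda\to0$ they found an easy phase, where clusters of low-cost configurations merge with the signal, and a hard phase, where the clusters stay away from it. They proposed survey propagation as a way to reach the clusters. They left open the effect of noise and the relation between the hard phase and the overlap gap property [2].

Other analyses of the ℓ₀ landscape include [3]–[5], and an overlap gap for binary signals was proved in [6]. Sharp algorithmic thresholds in related models come from the branching overlap gap property of Huang and Sellke [7]. It has recently been extended to perceptrons [8] and to random polynomial equations [9]. These results concern Lipschitz algorithms, or algorithms whose overlaps concentrate. A low-degree polynomial need have neither property.

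Simpler overlap gaps do obstruct low-degree polynomials [10], and sharp low-degree thresholds are known for independent sets [11] and pure spherical spin glasses [12]. For the different question of estimation error, see [13]. To our knowledge, the branching method has not been made to work under noise stability alone.

This paper does so for the ℓ₀ problem. Consider vectors at macroscopic distance from the signal with at most $M-\delta N$ non-zero entries, in the limit $N\to\infty$ followed by $\delta\to0$. Our results are of two kinds.

* **Ground states.** The least residual of such a vector is $\exp(-(2H(\alpha)+o(1))/\delta)$ (Theorem 1).
* **Algorithms.** Among algorithms stable at noise level $N^{-c}$, with $c=c(\alpha,\delta)$ small, the least residual is $\exp(-(1+o(1))\log^2(1/\delta))$ (Theorems 2 and 3).

Theorem 2 is the main result. It covers normalized polynomials of degree $o(N^c)$, as well as message passing run for $o(\log N)$ iterations. At small $\lambda$, such algorithms obtain a vanishing fraction of the cost reduction offered by the best spurious fits (Corollary 4). The theorem says what an algorithm can do when it misses the signal. It does not say when the signal must be missed.

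## II. The model

Fix $\alpha\in(0,1)$, $\rho_o\in[0,1]$ and $\sigma\ge0$, with $\rho_o+\sigma^2>0$. Let $M=\lfloor\alpha N\rfloor$ and
$$y=Fx_o+\sigma\xi .$$
The entries of $F\in\mathbb R^{M\times N}$ are $\mathcal N(0,1/N)$, those of $\xi$ are $\mathcal N(0,1)$, and those of $x_o$ have law $(1-\rho_o)\delta_0+\rho_o\mathcal N(0,1)$. All are independent. The setting of [1] is $\sigma=0$.

Any $M$ columns fit $y$ exactly, at cost $\lambda M$. We therefore measure a configuration by its *gain*
$$\operatorname{gain}(x)=\alpha-\frac{\|y-Fx\|^2+\lambda\|x\|_0}{\lambda N}.$$
It is convenient to fix the sparsity first. For $\delta>0$ put
$$n=\lceil\delta N\rceil,\qquad k=M-n,\qquad L=\log(1/\delta),$$
and let $\mathcal S_\delta$ be the set of vectors with at most $k$ non-zero entries. The *residual* and the *error* of $x$ are
$$\mathcal R(x)=\frac{\|y-Fx\|^2+\operatorname{dist}(x,\mathcal S_\delta)^2}{N},\qquad \mathcal E(x)=\frac{\|x-x_o\|^2}{N}+\sigma^2 .$$
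The distance term accommodates outputs that are only approximately sparse. With $\bar F=[F,\ \xi/\sqrt N]$ and $v(x)=(x-x_o,-\sigma\sqrt N)$, we have
$$\bar Fv(x)=Fx-y,\qquad \|v(x)\|^2=N\mathcal E(x).$$

An algorithm is a measurable map $\hat x=\mathcal A(F,y)$, which may use an independent random seed.

**Definition.** Let $(F',\xi')$ be a jointly Gaussian copy of $(F,\xi)$ with entrywise correlation $1-N^{-c}$, and let $y'=F'x_o+\sigma\xi'$. The algorithm is *$c$-stable* if, using the same seed in both runs,
$$N^{-1/2}\|\mathcal A(F,y)-\mathcal A(F',y')\|\to0\quad\text{in probability.}$$

No continuity, concentration or bound on running time is assumed. Here are two examples.

* A polynomial map of degree $D=o(N^c)$ with $\mathbb E\|\mathcal A\|^2=O(N)$ is $c$-stable. Given $x_o$, it is a polynomial of degree at most $D$ in $\bar F$. Its Hermite expansion bounds the mean squared difference by $2DN^{-c}\,\mathbb E\|\mathcal A\|^2$.
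* Message passing with uniformly Lipschitz denoisers, bounded scalar parameters fixed in advance, and $o(\log N)$ iterations is $c$-stable for every $c>0$. Indeed $\|F-F'\|_{\rm op}=O(N^{-c/2})$, and each iteration amplifies norms and discrepancies by a bounded factor. This includes ASP and its simplified form $\mathrm{ASP}_o$ from [1], run with such parameters.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. Constants $C$ depend only on $\alpha,\rho_o,\sigma$, while $C_\delta$ may also depend on $\delta$. Logarithms are natural, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We freely use Gaussian concentration, and the bound $\|\bar F\|_{\rm op}\le3$, which fails with exponentially small probability.

## III. Ground states away from the signal

**Theorem 1.** Fix $0<\epsilon<H(\alpha)$. For all sufficiently small $\delta$, w.h.p.:

(a) every $x\in\mathcal S_\delta$ satisfies $\mathcal R(x)\ge\exp(-(2H(\alpha)+\epsilon)/\delta)\,\mathcal E(x)$;

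(b) some $x\in\mathcal S_\delta$ orthogonal to $x_o$ satisfies $\mathcal R(x)\le\exp(-(2H(\alpha)-\epsilon)/\delta)$.

The exponent balances the number of supports against a small-ball probability, as it does for square submatrices in [14]. In this section $H=H(\alpha)$.

*Proof of (a).* For each support $S$ of size $k$, choose a $(k+1)$-dimensional subspace containing $v(0)$ and the coordinate vectors of $S$. Given $x_o$, the restriction of $\bar F$ to this subspace is Gaussian. Its least singular value is below $t$ with probability at most $(3t/\delta)^n$ [15, Prop. A.3]. Take $t=\exp(-(H+\epsilon/2)/\delta)$ and sum over the $\exp(NH(\alpha-\delta)+o(N))$ supports. ∎

This argument also gives, w.h.p.,
$$s_{\min}(F_S)\ge1/C_\delta\qquad\text{for all }|S|\le k. \tag{1}$$

*Proof of (b).* Condition on $x_o$ and $y$. The restriction of $F$ to $x_o^\perp$ is independent of $y$. Rotate $\mathbb R^M$ so that $y$ points along the last axis. Split this restriction into its first $M'=M-1$ rows $\tilde F$ and its last row $f$.

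Put $p=k-1$. For each $S$ of size $k$, choose a $p$-dimensional space $U_S\subset x_o^\perp$ of vectors supported in $S$. Let $\nu$ be the law of a uniform unit vector of $U_S$, with $S$ uniform. Set $t=\exp(-(H-\epsilon/3)/\delta)$ and
$$\mathcal V=\{v\in\operatorname{supp}\nu:\|\tilde Fv\|\le t\},\qquad Z=\nu(\mathcal V),$$
$$Z_2=\nu^{\otimes2}\{(v,v')\in\mathcal V^2:|v\cdot v'|\ge1/2\}.$$

*Second moment.* Let $g$ be standard Gaussian in $\mathbb R^{M'}$. Then $\mathbb EZ=P:=\mathbb P(\|g\|\le t\sqrt N)$. For $K\ge1$, scaling gives $\mathbb P(\|g\|\le Ks)\le K^{M'}\mathbb P(\|g\|\le s)$. In particular $P\ge t^{M'}/2$. Together with Anderson's inequality, this yields
$$\mathbb P(v,v'\in\mathcal V)\le2P^2\max\{t^2,\,1-(v\cdot v')^2\}^{-M'/2}. \tag{2}$$

Fix $v'\in U_{S'}$ and $S$, and let $b=\operatorname{dist}(v',U_S)^2$. Then $v\cdot v'=\sqrt{1-b}\,u$, where $u$ has density at most $\sqrt N(1-u^2)^{(p-3)/2}$. Note that $M'-p=n$. There are two cases.

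* Suppose $bM'\ge2n+3$. Since $1-(1-b)u^2\ge(1-u^2)^{1-b}$, the density times the bound (2) is at most $2\sqrt NP^2(1-u^2)^{n/2}$.
* Otherwise $b\le3\delta/\alpha$, and the same product is at most $2\sqrt NP^2t^{-n-3}$.

The second case is rare. For small fixed $\gamma$, counting supports gives
$$\mathbb P(|S'\setminus S|\le\gamma N)\le\exp\big(-N[H(\alpha-\delta)-2H(\gamma)-o(1)]\big).$$
If $|S'\setminus S|>\gamma N$, then $U_{S'}$ has a subspace of dimension $j=\lfloor\gamma N\rfloor$ orthogonal to $U_S$. The squared projection of $v'$ on it is at most $b_0$ with probability at most $(3b_0p/j)^{j/2}$ [16, Lemma 2.2]. Choose $\gamma$ small, and then $\delta$ small. The second case then has probability at most $\exp(-(H-\epsilon/6)N)$, while $t^{-n-3}=\exp((H-\epsilon/3)N+O(1))$. Hence
$$\mathbb EZ^2\le C\sqrt NP^2,\qquad \mathbb EZ_2\le e^{-\delta N/8}P^2 .$$

*Fitting $y$.* By the Paley–Zygmund and Markov inequalities, with probability at least $1/(C\sqrt N)$ we have both $Z\ge P/2$ and $Z_2\le e^{-\delta N/16}P^2$. A maximal $1/2$-separated subset of $\mathcal V$ partitions it into cells of diameter at most one. By Cauchy–Schwarz, that subset has at least $Z^2/Z_2\ge e^{\delta N/16}/4$ points.

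The row $f$ is independent of $\mathcal V$. Sudakov's minoration and Gaussian concentration therefore give, with conditional probability at least $1/2$, some $v\in\mathcal V$ with $f\cdot v\ge\sqrt\delta/C$. Taking $x=\|y\|v/(f\cdot v)$ shows that
$$\min\Big\{\|y-Fx\|:\ x\in\textstyle\bigcup_SU_S,\ \|x\|\le C\|y\|/\sqrt\delta\Big\}\le Ct\|y\|/\sqrt\delta$$
with probability at least $1/(C\sqrt N)$. The minimum is a $C\|y\|/\sqrt{\delta N}$-Lipschitz function of $\sqrt NF$. By concentration, the bound holds w.h.p. once its right side is doubled. Since $\|y\|^2\le CN$ w.h.p., (b) follows. ∎

## IV. The barrier for noise-stable algorithms

**Theorem 2.** There is a constant $C$ with the following property. For all sufficiently small $\delta$ there is $c_0=c_0(\alpha,\delta)>0$ such that, for every $c$-stable algorithm with $0<c\le c_0$ and every $\eta>0$,
$$\mathbb P\Big(\mathcal E(\hat x)\ge\eta\ \text{ and }\ \mathcal R(\hat x)\le\eta\exp(-L^2-CL^{3/2})\Big)\longrightarrow0 .$$

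If $\sigma>0$, one can take $\eta=\sigma^2$, and the first condition is automatic.

As in [8], we reveal the data along a Brownian motion and follow the conditional mean of the output. The proof has three ingredients.

1. After pinning, this martingale moves very little in any single direction.
2. Such a martingale must keep about $M$ coordinates moving if it is to fit the data.
3. Keeping that many coordinates moving across many scales prevents the endpoint from being $k$-sparse.

### A. Pinning an arbitrary algorithm

For a Lipschitz algorithm, the first property holds automatically. A polynomial, however, can switch between distant outputs according to a few global statistics of the data. We suppress these switches by revealing a very noisy observation of the output at the start. The next lemma uses no regularity of the output and no structure of the problem.

**Lemma 1.** Let $(G_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^d$, and let $v$ be a vector-valued Borel function of $G_1$. Let $A\in\sigma(G_1)$ have probability at least $p>0$, and suppose $\|v\|^2\le N$ on $A$. Work under $\mathbb Q=\mathbb P(\cdot\mid A)$, and put $t_1=1-N^{-c}$ with $0<c<1$.

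For $N\ge N_0(p)$ there is a random vector $Y$ with the following properties. In the filtration $\mathcal G_t=\sigma(Y,G_{[0,t]})$, the martingale $v_t=\mathbb E[v\mid\mathcal G_t]$ satisfies
$$dG_t=u_t\,dt+dB_t,\qquad dv_t=J_t\,dB_t,\qquad J_t=\frac{\operatorname{Cov}(v,G_1\mid\mathcal G_t)}{1-t},$$
where $B$ is a Brownian motion. Moreover,
$$\mathbb E\int_0^1\|u_t\|^2dt\le2\sqrt N,\qquad \mathbb E\int_0^{t_1}\|J_t\|_{\rm op}^2\,dt\le3\sqrt c\,N. \tag{3}$$

The proof combines two known identities: the covariance decay of stochastic localization [17], [18], and the entropy formula for the Föllmer process [19], [20]. Pinning with strength $s$ gains a factor $1/s$ in the first and loses a factor $s$ in the second. These cancel, and averaging over $\log s$ leaves the small factor $c$.

*Proof.* Let $Y_s=sv/\sqrt N+\beta_s$, where $\beta$ is an independent Brownian motion. Put
$$C_{t,s}=N^{-1}\operatorname{Cov}(v\mid G_{[0,t]},Y_s).$$
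The localization identity is $\partial_s\mathbb E\operatorname{tr}C_{t,s}=-\mathbb E\|C_{t,s}\|_{\rm HS}^2$. Since $\operatorname{tr}C_{t,0}\le1$,
$$\int_0^\infty\!\!\int_0^{t_1}\frac{\mathbb E\|C_{t,s}\|_{\rm HS}^2}{1-t}\,dt\,ds\le c\log N .$$
Hence some $s\in[N^{1/4},N^{1/2}]$ satisfies
$$\int_0^{t_1}\frac{\mathbb E\|C_{t,s}\|_{\rm HS}^2}{1-t}\,dt\le\frac{4c}{s}. \tag{4}$$
Take $Y=Y_s$. The relative entropy of the law of $G_1$ given $Y$, with respect to the standard Gaussian, has mean at most
$$\log(1/p)+I(G_1;Y)\le\log(1/p)+s/2\le s .$$

Given $G_1$ and $Y$, the path is still a Brownian bridge. Given $Y$ alone, it is therefore a Föllmer process. For this process [19], [20]:

* the drift is $u_t=(\mathbb E[G_1\mid\mathcal G_t]-G_t)/(1-t)$;
* $\mathbb E\int_0^1\|u_t\|^2dt$ is twice the relative entropy;
* $d\,\mathbb E[\phi(G_1)\mid\mathcal G_t]=(1-t)^{-1}\operatorname{Cov}(\phi(G_1),G_1\mid\mathcal G_t)\,dB_t$.

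This proves everything except the last bound in (3).

Let $\Gamma_t=\operatorname{Cov}(G_1\mid\mathcal G_t)/(1-t)$. The formulas above give $du_t=(1-t)^{-1}(\Gamma_t-I)\,dB_t$. By the Itô isometry and Fubini's theorem,
$$\int_0^1\frac{\mathbb E\|\Gamma_t-I\|_{\rm HS}^2}{1-t}\,dt\le\mathbb E\int_0^1\|u_t\|^2dt\le2s. \tag{5}$$
Cauchy–Schwarz for conditional covariances gives
$$\frac{\|J_t\|_{\rm op}^2}{N}\le\frac{\|C_{t,s}\|_{\rm op}\|\Gamma_t\|_{\rm op}}{1-t}\le\frac{\|C_{t,s}\|_{\rm HS}\,(1+\|\Gamma_t-I\|_{\rm HS})}{1-t}.$$
Take expectations, integrate over $[0,t_1]$, and apply Cauchy–Schwarz with (4) and (5). The result is at most $\sqrt{4c/s}\,(\sqrt{c\log N}+\sqrt{2s})$, which is below $3\sqrt c$ for large $N$. ∎

### B. The overlap gap at one level

For $J\in\mathbb R^{N\times d}$, let $w_i$ be the norm of its $i$th row, and put
$$W^2=\frac1N\sum_iw_i^2,\qquad \bar w=\frac1N\sum_iw_i,\qquad \Lambda=\frac{\|J\|_{\rm op}}{\sqrt N}. \tag{6}$$

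**Lemma 2.** For every $\epsilon\in(0,1)$ there is $K$ such that $F$ has the following property, except with exponentially small probability. For all $d$, all $J$, all $\tau\ge0$ and all $O\in\mathbb R^{M\times d}$ with $OO^{\mathsf T}=I$,
$$\sqrt\alpha\,W-\bar w\le N^{-1/2}\|FJ+\tau O\|_{\rm HS}+\epsilon(W+\tau)+K\Lambda .$$

This is a least-squares form of the budget constraint in [8], and its proof uses Subag's uniform concentration idea [21]. Individual directions may violate the inequality, but a large, nearly orthogonal family of such directions is forbidden. This is one level of a branching overlap gap.

*Proof.* It suffices to prove the bound with $C\epsilon$ in place of $\epsilon$. Normalize $W=1$. We may assume $\tau\le1/\epsilon$ and $\Lambda\le1/K$, since the claim is otherwise trivial. We may also round $\tau$ to a multiple of $\epsilon$.

Choose multiples $q_i$ of $\epsilon$ with $w_i<q_i\le w_i+\epsilon$. Their average $\bar q$ is at most two, so there are at most $e^{C_\epsilon N}$ pairs $(q,\tau)$. For a fixed pair, set
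$$\mathcal T=\Big\{z:\ \|z\|^2=N,\ \sum_i z_i^2/q_i\le(\bar q+\epsilon)N\Big\}.$$
For standard Gaussian $g$, Cauchy–Schwarz gives $\mathbb E\max_{\mathcal T}g\cdot z\le(\bar q+\epsilon)N$.

Gordon's inequality [22] states that, for a standard Gaussian matrix $\mathsf G$ with $M$ rows and a compact subset of a sphere of radius $R$,
$$\mathbb E\min_z\|\mathsf Gz\|\ge R\sqrt{M-1}-\mathbb E\max_z g\cdot z .$$
Apply it to $[\sqrt NF,h]$, with $h$ an independent standard Gaussian vector, and to the vectors $(z,\tau\sqrt N)$. For large $N$ it gives
$$\mathbb E\min_{z\in\mathcal T}\|Fz+\tau h\|\ge\sqrt N(\sqrt\alpha-\bar q-2\epsilon).$$

Take independent copies $h^1,\dots,h^m$. Call a matrix $Z=[z^1,\dots,z^m]$ *admissible* if its columns lie in $\mathcal T$ and $\|Z\|_{\rm op}\le2\sqrt N$. Consider the minimum of $\sum_a\|Fz^a+\tau h^a\|$ over admissible $Z$. Its mean is at least $m$ times the bound above. Its squared Lipschitz constant in the standard Gaussian variables is at most $m(4+\tau^2)$. Thus
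$$\frac1m\sum_a\|Fz^a+\tau h^a\|\ge\sqrt N(\sqrt\alpha-\bar q-3\epsilon)\quad\text{for all admissible }Z, \tag{7}$$
except with probability $\exp(-m\epsilon^4N/10)$.

Choose $m=m(\epsilon)$ large enough for a union bound over $(q,\tau)$. Outside an exponentially unlikely set of matrices $F$, we then have $\|F\|_{\rm op}\le3$, and (7) holds for all pairs with conditional probability at least $1/2$ over the $h^a$.

Fix such an $F$, and then fix $J$ and $O$. Draw independent standard Gaussians $g^a\in\mathbb R^d$, and put
$$h^a=Og^a,\qquad z^a=\sqrt N\,Jg^a/\|Jg^a\| .$$
The $h^a$ have the required law. The quadratic forms
$$Jg^a\cdot Jg^b,\qquad \sum_i(Jg^a)_i^2/q_i,\qquad \|(FJ+\tau O)g^a\|^2$$
have means $N\mathbf 1_{a=b}$, at most $N\bar q$, and $\|FJ+\tau O\|_{\rm HS}^2$, respectively. Their variances are at most $C_\epsilon N^2(K^{-2}+N^{-1})$.

Take $K$ large. By Chebyshev's inequality, with probability greater than $1/2$ the matrix $Z$ is admissible and
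$$\|Fz^a+\tau h^a\|\le\|FJ+\tau O\|_{\rm HS}+\epsilon\sqrt N\quad\text{for all }a .$$
This event intersects the event (7), which proves the lemma. ∎

### C. A smoothed ℓ₀ penalty

We use a penalty that charges about $\zeta$ for each large coordinate. The price $\zeta$ ranges over $[1,\zeta_*]$, where $\zeta_*=L^2/\delta$. Assume $L\ge36$, and define
$$\ell=\log\zeta+\sqrt L,\qquad T=\zeta/\ell,$$
$$\mu(\zeta)=\mu_0\exp\Big[\Big(2+\frac6{\sqrt L}\Big)\Big(\frac12\log^2\zeta+\sqrt L\log\zeta\Big)\Big],\qquad a(\zeta)=\alpha\int_\zeta^{\zeta_*}\frac{dz}{\mu(z)} .$$
Choose $\mu_0$ so that $a(1)=1$. Since $d\log\mu/d\log\zeta\ge2\sqrt L$, we have
$$\mu_0\le1,\qquad a(\zeta)\le\min\{\zeta/\mu(\zeta),\ \zeta^{-4}\},\qquad \zeta_*\mu(\zeta_*)\le\exp(L^2+CL^{3/2}). \tag{8}$$
The penalty is
$$\Phi(\zeta,x)=\min_{0<\pi<1}\Big\{\mu x^2\,\frac{1-\pi}{\pi}+\zeta\pi-TH(\pi)\Big\}.$$
The Legendre transform of $\Phi+\mu x^2$ is $T\log(1+e^{(h^2/(4\mu)-\zeta)/T})$. Its derivative is a smoothed hard threshold, similar to the $\mathrm{ASP}_o$ denoiser of [1].

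**Lemma 3.** The function $\Phi$ is smooth, with bounded first and second derivatives on $[1,\zeta_*]\times\mathbb R$. It satisfies
$$-1\le\Phi\le\min\{\zeta,\ 2\sqrt{\zeta\mu}\,|x|\}. \tag{9}$$
For all $\kappa,w\ge0$,
$$\mu\kappa^2\,\Phi_\zeta+\tfrac12w^2\,\Phi_{xx}\ge\mu\big(2\kappa w-w^2-4\kappa^2/\zeta\big). \tag{10}$$

*Proof.* The objective has positive second derivative in $\pi$. Its minimizer is interior and solves
$$q:=\frac{\mu x^2}{T\pi^2}=\ell+\log\frac{\pi}{1-\pi}.$$
The implicit function theorem gives smoothness. As $|x|\to\infty$, the quantity $1-\pi$ and its derivatives decay at a Gaussian rate, so the derivatives of $\Phi$ are bounded.

Dropping the first term of the objective gives $\Phi\ge-T\log(1+e^{-\ell})\ge-1$. For the upper bounds, let $\pi\to1$, or let $\pi\to|x|\sqrt{\mu/\zeta}$ when this number is below one. This proves (9).

Put $h=\Phi_x+2\mu x=2\mu x/\pi$, so that $q=h^2/(4\mu T)$. Differentiating $2\mu x=h\pi$ with respect to $h$ gives
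$$\Phi_{xx}+2\mu=2\mu/\Theta,\qquad \Theta:=\pi+2q\pi(1-\pi).$$
Since $T\mu'/\mu=2+6/\sqrt L$, the envelope theorem gives
$$\Phi_\zeta=\Theta+\frac6{\sqrt L}\,q\pi(1-\pi)-T'H(\pi).$$
We have $T'\le1/\ell$. We also have the elementary bound
$$H(\pi)\le2\pi(1-\pi)\Big(\Big|\log\frac{\pi}{1-\pi}\Big|+2\Big)\le2\pi(1-\pi)(q+\ell+2).$$
Consequently
$$\Theta-\Phi_\zeta\le4\pi(1-\pi)\big(1-q/\sqrt L\big).$$
The right side is positive only if $q<\sqrt L$, and in that case $\pi\le e^{q-\ell}\le1/\zeta$. Thus $\Phi_\zeta\ge\Theta-4/\zeta$. Now (10) follows from $\kappa^2\Theta+w^2/\Theta\ge2\kappa w$. ∎

### D. Proof of Theorem 2

By (8), we can choose the constant in $r=\exp(-L^2-CL^{3/2})$ so that
$$r\,\zeta_*\mu(\zeta_*)\le\alpha. \tag{11}$$
Suppose that the probability in the theorem stays bounded away from zero along a subsequence.

**Step 1: normalization and pinning.** On the event in the theorem, apply Theorem 1(a) to a point of $\mathcal S_\delta$ nearest to $\hat x$. It shows that $\mathcal E(\hat x)\le C_\delta\eta$ w.h.p. Cover $[\eta,C_\delta\eta]$ by finitely many intervals $[(1-r)\eta',\eta']$ with $\eta'\ge\eta$. Along a further subsequence, one interval carries probability bounded away from zero. Divide $\hat x$, $x_o$ and $\sigma$ by the corresponding $\sqrt{\eta'}$.

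By averaging, we can fix the signal and the seed for each $N$ so that stability still holds and the following event $A$ has probability at least some constant $p>0$. On $A$, the vector $v=v(\hat x)$ satisfies
$$1-r\le\|v\|^2/N\le1,\qquad \|\bar Fv\|^2+\operatorname{dist}(\hat x,\mathcal S_\delta)^2\le rN,\qquad \|\bar F\|_{\rm op}\le3. \tag{12}$$
Write $\bar F=G_1/\sqrt N$ and apply Lemma 1. Let $\bar F_t=G_t/\sqrt N$, and let $F_t$ be its first $N$ columns.

Stability is used only in this paragraph. Let $\tilde v$ be the projection of $v$ on the ball of radius $\sqrt N$. Under $\mathbb P$, two copies of $G_1$ that are independent given $G_{t_1}$ have correlation $1-N^{-c}$. So $\tilde v$ can be predicted from $G_{t_1}$ with mean squared error $o(N)$. Conditioning on $A$ multiplies this error by at most $1/p$, and $v=\tilde v$ on $A$. From now on all expectations are under $\mathbb Q$, and we obtain
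$$\mathbb E\|v-v_{t_1}\|^2=o(N),\qquad \mathbb E\|\bar F_{t_1}v_{t_1}\|^2\le(r+o(1))N. \tag{13}$$

The law of the path under $\mathbb Q$ has density at most $1/p$ with respect to Wiener measure. Thus, for each $t$, the bound $\|F_t\|_{\rm op}\le3$ and the conclusion of Lemma 2 for $F_t/\sqrt t$ fail with exponentially small probability. On $[0,t_1]$, the moments of $J_t$ and $F_t$ are at most polynomial in $N$. These exceptional events therefore contribute $o(1)$ to the estimates below.

**Step 2: a small residual constrains the martingale.** The last coordinate of $v$ is constant, so we regard $J_t$ as having $N$ rows. Define $W_t,\bar w_t,\Lambda_t$ by (6), and put
$$D_t=1-\|v_t\|^2/N\in[0,1],\qquad \gamma_t=(\sqrt\alpha\,W_t-\bar w_t)_+ .$$
We claim that, if $c_0$ is small and $N$ is large, then for all $a\in[0,1]$,
$$\mathbb Q(D_0\le a)\le C(r+a),\qquad \mathbb E\int_0^{t_1}\gamma_t^2\,\mathbf 1_{D_t\le a}\,dt\le C(r+a^2). \tag{14}$$

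Write the map $\Xi\mapsto\Xi v_t/\sqrt N$ on matrices as $\tau_tO_t$, where $\tau_t^2=1-D_t$ and $O_tO_t^{\mathsf T}=I$. Itô's product rule gives
$$d(\bar F_tv_t)=\Sigma_t\,dB_t+b_t\,dt+N^{-1/2}u_tv_t\,dt,\qquad \Sigma_t=F_tJ_t+\tau_tO_t. \tag{15}$$
Here $(b_t)_j=N^{-1/2}\sum_i(J_t)_{i,(j,i)}$, so $\|b_t\|^2\le NW_t^2$. Put $\varsigma_t^2=\|\Sigma_t\|_{\rm HS}^2/N$.

Let $\vartheta=t_1\wedge\inf\{t:D_t\le a\}$ and $\psi=\mathbb E(t_1-\vartheta)$. The Itô isometry gives
$$\mathbb E\Big[\int_\vartheta^{t_1}W_t^2\,dt\ \Big|\ \mathcal G_\vartheta\Big]\le a. \tag{16}$$
Integrate (15) from $\vartheta$ to $t_1$. The stochastic integral is orthogonal in $L^2$ to $\bar F_\vartheta v_\vartheta$. By (16), the integral of $b_t$ has mean square at most $Na\psi$. By (3), the integral of the last term has mean square $o(N)$. Using (13), we get
$$\mathbb E\int_\vartheta^{t_1}\varsigma_t^2\,dt\le4r+3a\psi. \tag{17}$$

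The definition of $\Sigma_t$ also gives $(M/N)(1-D_t)\le2\varsigma_t^2+18W_t^2$. Since $D_t$ is a supermartingale, $\mathbb E\int_\vartheta^{t_1}D_t\,dt\le a$. Integrating and using (16) and (17) yields $\psi\le C(r+a)$. It follows that
$$\mathbb Q(\vartheta\le1/2)\le C(r+a),\qquad \mathbb E\int_\vartheta^{t_1}\varsigma_t^2\,dt\le C(r+a^2).$$
The first of these proves the first part of (14).

For the second part, note that $D_t\le a$ implies $t\ge\vartheta$. Since $\gamma_t\le W_t$, times $t\le1/2$ contribute at most $a\,\mathbb Q(\vartheta\le1/2)$ by (16). For $t\ge1/2$, Lemma 2 with $\epsilon=\sqrt r$ gives
$$\gamma_t^2\le C\big(\varsigma_t^2+r(W_t^2+1)+K^2\Lambda_t^2\big).$$
By (3), $\mathbb E\int_0^{t_1}\Lambda_t^2\,dt\le3\sqrt c$. Requiring $K^2\sqrt{c_0}\le r$ completes the proof of (14).

**Step 3: the potential.** Define $\zeta_t$ by $a(\zeta_t)=D_t$, and write $\mu_t=\mu(\zeta_t)$. Consider
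$$U_t=\frac1N\sum_{i\le N}\Phi(\zeta_t,\ x_{o,i}+v_{t,i})-\alpha\zeta_t+5\log\zeta_t .$$
We have $dD_t=-W_t^2\,dt-2N^{-1}v_t\cdot dv_t$. In Itô's formula for $U_t$, the second-order terms involving $D_t$ have the form $N^{-2}v_t^{\mathsf T}J_tJ_t^{\mathsf T}\phi$ with $\|\phi\|\le C_\delta\sqrt N$. They are therefore bounded by $C_\delta\Lambda_t^2$.

Put $\kappa=W_t/\sqrt\alpha$. Up to those terms, $\zeta_t$ has drift $\mu_t\kappa^2$. Average (10) over the coordinates, and use
$$2\kappa\bar w_t-W_t^2\ge\alpha\kappa^2-2\kappa\gamma_t\ge(\alpha-1/\zeta_t)\kappa^2-\zeta_t\gamma_t^2 .$$
The last two terms of $U_t$ cancel all the terms in $\kappa^2$. Hence the drift of $U_t$ is at least $-\zeta_t\mu_t\gamma_t^2-C_\delta\Lambda_t^2$, and
$$\mathbb EU_{t_1}\ge\mathbb EU_0-\mathbb E\int_0^{t_1}\zeta_t\mu_t\gamma_t^2\,dt-C_\delta\sqrt c. \tag{18}$$

The event $\zeta_t\ge z$ is the event $D_t\le a(z)$. Integrating over $z$, and using (14), (8) and (11), gives
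$$\mathbb E\zeta_0\le1+C\int_1^{\zeta_*}(r+a(z))\,dz\le C,$$
$$\mathbb E\int_0^{t_1}\zeta_t\mu_t\gamma_t^2\,dt\le1+C\int_1^{\zeta_*}(z\mu(z))'\,(r+a(z)^2)\,dz\le C\sqrt L .$$
In the last step we used $(z\mu)'\le C\mu\,(\log z+\sqrt L)$ and $\mu a^2\le z^{-3}$. By (9), $\mathbb EU_0\ge-C$. For $c_0$ small enough, (18) therefore gives
$$\mathbb EU_{t_1}\ge-C\sqrt L .$$

We now bound the same quantity from above. By (12), $D_1\le r$, so (11) gives $\zeta_1\ge\zeta_*-1$. Apply the first upper bound in (9) to the $k$ largest coordinates of $\hat x$, and the second to the others. This gives
$$U_1\le-\delta(\zeta_*-1)+2\sqrt{r\zeta_*\mu(\zeta_*)}+5\log\zeta_*\le-L^2+CL .$$
Finally, $U_t$ is a $C_\delta/\sqrt N$-Lipschitz function of $v_t$, so $\mathbb EU_{t_1}=\mathbb EU_1+o(1)$ by (13). The two bounds contradict each other when $\delta$ is small. ∎

## V. An algorithm that attains the barrier

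The algorithm is a smoothed forward selection. Each round uses a fresh block of columns, as in the successive encoder of [23].

Put $h=L^{-3}$ and $u_j=L^{-2}(1-h)^j$. Let $j_*$ be the last index with $u_j\ge2\delta$, so that $j_*\le L^4$ and $hj_*=L-O(\log L)$. Fix disjoint sets of columns with sizes
$$|B_0|=M-\lceil u_0N\rceil,\qquad |B_j|=b:=\Big\lfloor\frac{(1-\alpha)N}{2L^4}\Big\rfloor\quad(1\le j\le j_*).$$
Set $m_j=hu_{j-1}N$, $r_*=e^{-L^2}$ and $\theta=\delta^2\sqrt{r_*}/(2L^4)$. Let $K$ be a large integer, independent of $N$.

Start from $x=0$, with weights $\omega_i=1$ on $B_0$ and $\omega_i=0$ elsewhere. For $j=1,\dots,j_*$, let $z=y-Fx$ and do the following.

1. Set $\omega_{B_j}$ to the Euclidean projection of $(|F_i\cdot z|/\theta)_{i\in B_j}$ on $\{\omega\in[0,1]^{B_j}:\sum_i\omega_i=m_j\}$.
2. Starting from $\Delta=0$, perform $K$ steps $\Delta\leftarrow\Delta+F^{\mathsf T}(z-F\Delta)/9$. After each step, clip to the box $|\Delta_i|\le K\omega_i$.
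3. Update $x\leftarrow x+\chi\Delta$, where $\chi=\min\{1,(\|z\|^2/(r_*N)-1)_+\}$.

**Theorem 3.** For sufficiently small $\delta$ and sufficiently large $K$, this algorithm is $c$-stable for every $c>0$ and uses at most $C_\delta N^2$ arithmetic operations. W.h.p. its output satisfies
$$\hat x\in\mathcal S_\delta,\qquad \mathcal R(\hat x)\le\exp(-L^2+CL\log L),\qquad \mathcal E(\hat x)\ge\eta_o:=\frac{(1-\alpha)(\rho_o+\sigma^2)}3 .$$

*Proof.* The algorithm consists of a bounded number of matrix–vector products and Lipschitz operations. On data with $\|F\|_{\rm op}\le3$ and $\|y\|^2\le CN$, two outputs differ by at most $C_\delta(\sqrt N\|F-F'\|_{\rm op}+\|y-y'\|)$. This gives the stability and the running time. A fixed set of at least $(1-\alpha)N/2$ columns is never used, which gives the bound on $\mathcal E$.

Projected gradient descent does not increase its objective. Moreover, for every $\Delta'$ in the box, summing [24, Lemma 2.3] over the $K$ steps gives
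$$\|z-F\Delta\|^2\le\|z-F\Delta'\|^2+9\|\Delta'\|^2/K. \tag{19}$$
In particular $\|z\|$ never increases. Once $\|z\|^2\le r_*N$, the vector $x$ stops changing. We analyze a round that occurs before this, writing $B=B_j$, $u=u_{j-1}$ and $\hat z=z/\|z\|$. All estimates below hold w.h.p.

*The new block.* Condition on $x_o$, $y$ and the earlier blocks. Let $\tilde y$ be $y$ minus the signal's contribution from those blocks. Before conditioning on $y$, its entries are Gaussian with a variance $s^2\in[1/C,C]$. Let $(F_B',\tilde y')$ be an independent copy of $(F_B,\tilde y)$ given $x_o$. Gaussian conditioning lets us write
$$F_B=F_B'+a\,x_{o,B}^{\mathsf T},\qquad a=\frac{\tilde y-\tilde y'}{s^2N},\qquad \|a\|^2\le C/N .$$
The scores $\varphi_i=\sqrt N\,F_i\cdot\hat z$ thus equal $Z_i+\gamma x_{o,i}$. Here $\gamma$ is a random scalar, and the $Z_i$ are independent standard Gaussians, independent of $x_o$. The scores depend on the copy only through its components along $\hat z$.

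*The selected columns.* For fixed $\gamma$, the variable $|Z_i+\gamma x_{o,i}|$ has density at most one and stochastically dominates $|Z_i|$. The Glivenko–Cantelli theorem for half-planes transfers both facts to the empirical law, uniformly in $\gamma$.

The weights in step 1 are obtained by shifting the numbers $|F_i\cdot z|/\theta$ and clipping them to $[0,1]$. Fractional weights therefore correspond to values of $|\varphi_i|$ in an interval of length at most $\theta/\sqrt{r_*}$. Over all the rounds under consideration, there are at most $\delta^2N$ of them. The final support thus has size at most $M-2\delta N+\delta^2N\le k$.

Let $I$ be the set of indices in $B$ with weight one, and let $m=|I|$. Then $m_j-\delta^2N\le m\le m_j$. Define $\tau_j$ by $\mathbb P(|Z_1|>\tau_j)=2m_j/b$. More than $m_j$ scores exceed $\tau_j$ in absolute value, so
$$|\varphi_i|\ge\tau_j\ \text{ on }I,\qquad \tau_j^2=2\log(1/u)-O(\log L).$$

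*Progress in one round.* Let $\varepsilon$ be the vector of signs of the scores on $I$, extended by zero. Let $P$ be the projection on $\hat z^\perp$. Then
$$F\varepsilon=p\,\hat z+g+g',\qquad p\ge m\tau_j/\sqrt N,\qquad g=PF_B'\varepsilon,\qquad g'=(x_o\cdot\varepsilon)Pa .$$
Given the scores, $g$ is centered Gaussian with covariance $(m/N)P$. The $m$ largest squared entries of $x_o$ sum to at most $CmL$. Hence $\|g'\|^2\le Cm^2L/N\le CL^{-2}mu$.

Let $S$ be the set of earlier indices with weight one, and let $\Pi$ be the projection on the orthogonal complement of their columns. Its rank is at most $(u+\delta^2)N+1$. Therefore
$$\|\Pi g+g'\|^2\le q:=(1+C/L)\,mu,\qquad \hat z\cdot(\Pi g+g')=o(\sqrt N).$$
Take $t=\|z\|p/(p^2+q)$ and $\Delta'=t(\varepsilon-F_S^+g)$, where $F_S^+$ is the pseudoinverse. Then $z-F\Delta'=(\|z\|-tp)\hat z-t(\Pi g+g')$, so
$$\|z-F\Delta'\|^2\le\frac{\|z\|^2}{1+p^2/q}+o(N),\qquad \frac{p^2}q\ge(1-C/L)\,h\tau_j^2 .$$

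We have $t\le C_\delta$, and by (1) the Gaussian vector $F_S^+g$ has covariance of operator norm at most $C_\delta$. So $\|\Delta'\|^2\le C_\delta N$, and clipping $\Delta'$ to the box moves it by at most $\epsilon_K\sqrt N$, where $\epsilon_K\to0$ as $K\to\infty$. By (19), for large $K$ every round with $\chi=1$ satisfies
$$\|z_{\rm new}\|^2\le\frac{\|z\|^2}{1+(1-C/L)\,h\tau_j^2}+\frac{r_*N}{j_*}.$$

If some round has $\chi<1$, then $\|z\|^2\le2r_*N$ and we are done. Otherwise we iterate this bound. Since $h\tau_j^2\le C/L^2$ and
$$\sum_{j\le j_*}h\tau_j^2=L^2-O(L\log L),$$
the stated bound on the residual follows. ∎

We can now return to the regularized cost.

**Corollary 4.** Fix $0<\eta\le\eta_o$ and $0<\epsilon<1$. For all sufficiently small $\lambda$, the following hold w.h.p.

(i) The largest gain among vectors with $\mathcal E(x)\ge\eta$ lies between $(1-\epsilon)\,2H(\alpha)/\log(1/\lambda)$ and $(1+\epsilon)\,2H(\alpha)/\log(1/\lambda)$.

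(ii) Let the algorithm be $c$-stable, with $c>0$ small enough in terms of $\alpha,\lambda,\epsilon$. Then its output has $\mathcal E(\hat x)<\eta$ or gain at most $\exp(-(1-\epsilon)\sqrt{\log(1/\lambda)})$.

(iii) For a suitable $\delta$, the algorithm of Theorem 3 has $\mathcal E(\hat x)\ge\eta$ and gain at least $\exp(-(1+\epsilon)\sqrt{\log(1/\lambda)})$.

*Proof.* A gain above $\delta+2/N$ implies $x\in\mathcal S_\delta$ and $\mathcal R(x)\le\lambda$. Conversely, $x\in\mathcal S_\delta$ and $\mathcal R(x)\le\lambda\delta^2$ imply a gain of at least $\delta-\delta^2$. For (i), apply Theorem 1 with $\delta=(1\pm\epsilon/2)\,2H(\alpha)/\log(1/\lambda)$ and a sufficiently small tolerance. For (ii) and (iii), apply Theorems 2 and 3 with $L=(1\mp\epsilon/2)\sqrt{\log(1/\lambda)}$. ∎

## VI. Conclusion

At small regularization, the ℓ₀ landscape away from the signal has two widely separated levels. Its ground states gain about $2H(\alpha)/\log(1/\lambda)$ over an arbitrary basis of columns. Noise-stable algorithms gain $\exp(-(1+o(1))\sqrt{\log(1/\lambda)})$, and forward selection already achieves this. To this order, neither level depends on the signal density or on the measurement noise. Survey propagation may describe the statistics of the lowest spurious states, but no stable procedure built on it can output one of them.

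Several questions remain. The exponent $c_0$ given by our proof is very small, and we expect the barrier to persist up to degree $o(N)$. We determined the two levels only to leading order as $\lambda\to0$, so we have not decided whether the one-step replica symmetry breaking solution of [1] is exact at fixed $\lambda$. Finally, Lemma 1 is not specific to compressed sensing, and it may help extend the thresholds of [7]–[9] to low-degree polynomials.
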